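# Convergence to Nonstationary Points in a Regularized Newton Method with MINRES and Nonpositive Curvature Detection

Claude

*Autonomous unpublished manuscript*

**Abstract.** When MINRES detects nonpositive curvature, the regularized Newton method R2N of Rahbarnia, Monnet and Orban may take the last MINRES iterate or perform an Armijo-Goldstein line search. For each option, its guarantees rest on an assumption about the steps. We show, in exact arithmetic, that neither assumption can be dropped.

With the last iterate, exact Hessians and a small enough initial regularization parameter, R2N converges to nonstationary points from an open set of starting points. It does so on Rosenbrock's function with the default update factor. It also does so on $W(u)+\frac12\lambda y^2$ for every $\lambda>0$ and every $C^3$ function $W$ that is bounded below and has a strict saddle point. The failure persists under small $C^3$ perturbations of the objective.

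With the line search, an objective bounded below, and exact, bounded, Lipschitz Hessians, prescribed forcing terms $\hat\omega_i$ ensure $\liminf\|\nabla f(x_k)\|=0$ if $\sum\hat\omega_i^{3/2}=\infty$. Every other sequence fails on some problem in two variables, provided the regularization parameter starts small and has no floor, and the Goldstein constant exceeds the threshold for very successful steps. Under the last two conditions, we also show that the known bound on nonpositive-curvature steps with inexact Hessians is sharp, which answers a question of Rahbarnia et al. One test on the MINRES residual removes both failures.

## 1 Introduction

We study methods for

$$\underset{x\in\mathbb R^n}{\text{minimize}}\ f(x)$$

that apply MINRES [12] to a regularized Newton system and interrupt it when it reveals nonpositive curvature. Rahbarnia, Monnet and Orban [13] analyze such a method, named R2N, and compare four ways of handling the interruption. Two of them use what MINRES has computed. Handler **Prev** takes the last MINRES iterate. Handler **AG**, which they recommend, performs an Armijo-Goldstein line search along the detected direction.

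The convergence theorem of [13] assumes that every step achieves a fixed fraction of the Cauchy decrease. For Prev, this is derived from uniformly positive model curvature along the gradient [13, §5.3]. For AG, it is derived for gradient-related directions [13, §4]. Neither handler tests these properties, and each solves 85 of the 87 test problems in [13]. One might therefore hope that a finer analysis would remove both assumptions.

We show that it cannot. Our results are as follows.

- With Prev, exact Hessians and a small enough initial regularization parameter $\sigma_0$, R2N converges to nonstationary points from an open set whenever $f\in C^3$ has what we call a *barrier arc* (Theorem 4.2). Every iteration is very successful, and the forcing terms need only be bounded away from one. The restriction on $\sigma_0$ disappears if $f$ is multiplied by a large constant.
- Barrier arcs survive small $C^3$ perturbations and occur in ordinary problems:
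  - Rosenbrock's function has one for the default update factor (Proposition 4.3);
  - if $W\in C^3$ is bounded below and has negative curvature along its gradient somewhere, then $W(u)+\frac12\lambda y^2$ has one for every $\lambda>0$ (Theorem 4.4);
  - a connectedness condition yields one for nondegenerate functions with compact level sets (Theorem 4.5).
- With AG, let $\zeta\in(0,1]$ be the order of accuracy of the model Hessian, and set $p=(2+\zeta)/(1+\zeta)$. Under the smoothness assumptions of §5, prescribed forcing terms ensure convergence if $\sum\hat\omega_i^{\,p}=\infty$. This condition is also necessary when $\sigma_{\min}=0$, $\sigma_0$ is small, and $\eta_2<\rho_U$ in the notation of §2 (Theorem 5.2).
- When $\sigma_{\min}=0$ and $\eta_2<\rho_U$, the bound $O(\epsilon^{-p})$ of [13] on accepted nonpositive-curvature steps is attained for every $\zeta$ (Proposition 5.3). The case $\zeta<1$ is left open in [13, §13].
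- Under the assumptions of §5, choosing between Prev and AG by the size of the residual gives the structured bound of [13] on accepted steps, with neither assumption on the steps (Theorem 6.1).

These results concern exact arithmetic. We do not claim that the released code fails, because it has numerical safeguards that would interrupt our sequences; see §7.

### Related Research

Returning the last inner iterate is the rule of Dembo and Steihaug [5] for the conjugate-gradient method, where it is safe because the first iterate is the Cauchy step. Dahito and Orban [4] adapt truncation to the conjugate-residual method, and Liu and Roosta [8] adapt it to MINRES. Line searches along the MINRES residual are analyzed in [7, 9, 15], and our decrease estimate for AG follows [9, 13]. Birgin, Grapiglia and Marcondes [1] correct the MINRES direction explicitly to make it gradient related.

The closest observation to ours is due to Zeng, Liu, Ouyang and Milzarek [15, Remark 3.3], who note that the first MINRES step can be short when the matrix is indefinite. They also bound the slope along the residual by the forcing term [15, Lemma 3.4]. One short step does not prevent convergence. What we add is that third derivatives can make every later step short as well, on an open set and for a broad class of objectives.

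Convergence of line search Newton methods to nonstationary points is studied by Byrd, Marazzi and Nocedal [2] and by Mascarenhas [10], where it is tied to a singular matrix at the limit. Mascarenhas [11] builds failures of other methods by interpolation, and Wächter and Biegler [14] give a simple failure of interior methods. The failures of §4 need neither a singular Hessian nor a constructed objective. The example in Theorem 5.2 uses interpolation in the manner of Cartis, Gould and Toint [3] and of [13, §9]. Selecting between a Newton-type direction and a negative-curvature direction, as we do in §6, is an idea found in [6].

### Organization of the Paper

We state the algorithm in §2 and compute the model decrease of MINRES in §3. Sections 4 and 5 treat Prev and AG. We give a convergent variant in §6 and discuss limitations in §7.

### Notation

Norms are Euclidean or induced by the Euclidean norm. We write $g=\nabla f$, $H=\nabla^2f$, $g_k=g(x_k)$, and $D^3f$ for the third derivative. Subscripts index outer iterations, and superscripts index MINRES iterations. A *trajectory* is a solution of $\dot z=-g(z)$.

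## 2 Algorithm Statement

Fix constants

$$0<\theta_1<1<\theta_2,\quad 0<\rho_L<\rho_U<1,\quad 0<\eta_1\le\eta_2<1,\quad 0<\gamma_3<1<\gamma_1\le\gamma_2,\quad 0<\bar\omega<1.$$

Let $\sigma_0>0$ and $0\le\sigma_{\min}\le\sigma_0$. Given a symmetric model Hessian $B_k$, set

$$A_k=B_k+\sigma_kI,\qquad m_k(s)=g_k^Ts+\tfrac12s^TA_ks,\qquad \chi_k=g_k^TA_kg_k/\|g_k\|^2 .$$

The Cauchy step $s_{k,\mathrm{cp}}$ is $-g_k/\chi_k$ if $\chi_k>0$, and $-\theta_1g_k/(\|B_k\|+\sigma_k)$ otherwise.

**Algorithm 1** (R2N with truncated MINRES [13]). For $k=0,1,\dots$, while $g_k\neq0$:

1. Choose $B_k$ and a forcing term $\omega_k\in[0,\bar\omega]$.
2. For $j=0,1,\dots$, let $s^j$ minimize $\|A_ks+g_k\|$ over $\mathcal K_j=\operatorname{span}\{g_k,\dots,A_k^{j-1}g_k\}$, with $s^0=0$. Let $r^j=-g_k-A_ks^j$.
   - If $\|r^j\|\le\omega_k\|g_k\|$, set $s_k=s^j$ and go to Step 3.
   - Otherwise, if $(r^j)^TA_kr^j\le0$, obtain $s_k$ from the handler and go to Step 3.
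3. If $\|s_k\|>\theta_2\|s_{k,\mathrm{cp}}\|$, reset $s_k=s_{k,\mathrm{cp}}$.
4. Compute $\rho_k=(f(x_k)-f(x_k+s_k))/(-g_k^Ts_k-\frac12s_k^TB_ks_k)$. If $\rho_k\ge\eta_1$, accept the step and set $x_{k+1}=x_k+s_k$. Otherwise set $x_{k+1}=x_k$.
5. If $\rho_k<\eta_1$, choose $\sigma_{k+1}\in[\gamma_1\sigma_k,\gamma_2\sigma_k]$. If $\eta_1\le\rho_k<\eta_2$, choose $\sigma_{k+1}\in[\sigma_k,\gamma_1\sigma_k]$. If $\rho_k\ge\eta_2$, the iteration is *very successful*, and
$$\sigma_{k+1}=\max(\sigma_{\min},\gamma_3\sigma_k)\quad\text{or}\quad\sigma_{k+1}=\max\bigl(\sigma_{\min},\gamma_3\min(\sigma_k,\|g_{k+1}\|)\bigr).$$

The last two formulas are the base update of [13] with a fixed reduction factor, and its fast update. All our results hold for both. The defaults in [13] include $\gamma_3=\frac12$ and $\eta_2=0.95<\rho_U=1-10^{-4}$.

Handler Prev returns $s^j$ if $j\ge1$, and $-g_k$ if $j=0$. Handler AG returns $s_k=\alpha r^j$, where $\alpha>0$ satisfies

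$$\rho_U\,\alpha\,g_k^Tr^j\le f(x_k+\alpha r^j)-f(x_k)\le\rho_L\,\alpha\,g_k^Tr^j. \tag{1}$$

Our upper bounds hold for any such $\alpha$. Our examples use the *expanding search*, which tries $\alpha=1,\theta_3,\theta_3^2,\dots$ for as long as the left inequality fails, where $\theta_3>1$. This is the expansion phase of [13, §12.2] without its limit on the number of trials.

## 3 Model Decrease of Truncated MINRES

The next identity is an elementary consequence of known orthogonality relations [8, Lemma 1].

**Lemma 3.1.** *Suppose Step 2 reaches index $j\ge1$, so that $\pi_i:=(r^i)^TA_kr^i>0$ for $i<j$. Then $g_k^Tr^j=-\|r^j\|^2$, and*

$$-m_k(s^j)=\frac12\sum_{i<j}\frac{\|r^i\|^4-\|r^j\|^4}{\pi_i}\ \ge\ \Bigl(1-\frac{\|r^j\|^4}{\|g_k\|^4}\Bigr)\frac{\|g_k\|^2}{2\chi_k}. \tag{2}$$

*Proof.* Optimality of $s^l$ gives $r^l\perp A_k\mathcal K_l$. For $i\le l$, we have $r^i-r^l\in A_k\mathcal K_l$, so $(r^i)^Tr^l=\|r^l\|^2$. The case $i=0$ is the first claim.

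For $i<l$, we have $r^i\in\mathcal K_l$, so $(r^i)^TA_kr^l=0$. Hence $r^0,\dots,r^{j-1}$ are linearly independent and form a basis of $\mathcal K_j$. In particular, Step 2 terminates.

Write $s^j=\sum_{i<j}\xi_ir^i$. The inner product of $A_ks^j=r^0-r^j$ with $r^i$ gives $\xi_i\pi_i=\|r^i\|^2-\|r^j\|^2$. Therefore

$$-m_k(s^j)=\sum_{i<j}\bigl(\xi_i\|r^i\|^2-\tfrac12\xi_i^2\pi_i\bigr)=\tfrac12\sum_{i<j}\xi_i\bigl(\|r^i\|^2+\|r^j\|^2\bigr),$$

which is the identity. All terms are nonnegative, and keeping only $i=0$ gives the inequality. ∎

Thus the iterate can be a poor step only when $\|r^j\|$ is close to $\|g_k\|$. The residual can have a poor slope only when $\|r^j\|$ is much smaller than $\|g_k\|$. The next two sections show that either situation can last forever.

## 4 Convergence to Nonstationary Points with the Previous Iterate

In this section, $f\in C^3$, $B_k=H(x_k)$, and the handler is Prev.

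### 4.1 Barrier Arcs

Let $\psi=g^THg$. Along a trajectory,

$$\tfrac{d}{dt}\tfrac12\|g\|^2=-\psi,\qquad -\tfrac{d}{dt}\psi=\nabla\psi^Tg=2\|Hg\|^2+D^3f[g,g,g]. \tag{3}$$

**Definition 4.1.** A trajectory $z:[0,T]\to\mathbb R^n$ is a *barrier arc* if $\psi(z(0))>0>\psi(z(T))$ and, at each of its points where $\psi=0$,

$$Hg\ne0\qquad\text{and}\qquad\nabla\psi^Tg<(1-\gamma_3)\|Hg\|^2. \tag{4}$$

A barrier arc is not constant, so it contains no stationary point. All the conditions are strict, and trajectories depend continuously on $f$. By compactness, every function close enough to $f$ in the $C^3$ norm near the arc also has a barrier arc.

Condition (4) has the following meaning. Near the set $\psi=0$, the first MINRES iterate is a gradient step of length proportional to the model curvature. For a quadratic, (3) gives $\nabla\psi^Tg=2\|Hg\|^2$, and this step crosses to negative curvature. Under (4), it falls short.

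**Theorem 4.2.** *Let $\mathcal N$ be a neighborhood of a barrier arc. There exist a nonempty open set $\mathcal X$ and $\bar\sigma>0$ with the following property. If $x_0\in\mathcal X$ and $\sigma_{\min}\le\sigma_0\le\bar\sigma$, then, for any forcing terms in $[0,\bar\omega]$, every iteration of Algorithm 1 is very successful, no step is reset, and the iterates remain in $\mathcal N$ and converge to a nonstationary point.*

*Proof.* Where $g\ne0$, define

$$c=\psi/\|g\|^2,\qquad\beta=\|Hg-cg\|/\|g\|.$$

Then $\chi_k=c(x_k)+\sigma_k$. At a zero of $c$, condition (4) reads

$$\beta>0\qquad\text{and}\qquad\nabla c^Tg<(1-\gamma_3)\beta^2. \tag{5}$$

*Step 1: choice of a subarc.* By compactness, there is $0<\epsilon_0\le|c(z(T))|$ such that (5) holds at all points of the arc where $|c|\le\epsilon_0$. Let $t_-=\sup\{t: c(z(t))>0\}$, and let $t_+$ be the first later time at which $c=-\epsilon_0$. Restrict $z$ to $[t_-,t_+]$ and rename this interval $[0,T]$.

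Now $c\le0$ and (5) hold on the whole arc, $c(z(T))=-\epsilon_0$, and $z(0)$ lies in the closure of $\{c>0\}$. By continuity, there are $\delta,\beta_0>0$, $L\ge1$ and $0<\mu<1-\gamma_3$ with two properties. First, the closed $2\delta$-neighborhood of the arc lies in $\mathcal N$, and on it

$$g\ne0,\qquad\beta\ge\beta_0,\qquad\|g\|,\ \|H\|,\ \|D^3f\|,\ \|\nabla c\|\le L.$$

Second, whenever $x$ is within $\delta$ of the arc and $\|x'-x\|\le\delta$,

$$\nabla c(x')^Tg(x)\le\mu\,\beta(x)^2. \tag{6}$$

*Step 2: one iteration.* Let $x_k$ be within $\delta$ of the arc, with $\sigma_k\le1$ and $\chi_k>0$. Write $\beta_k=\beta(x_k)$. Since $\|A_kg_k\|^2=(\chi_k^2+\beta_k^2)\|g_k\|^2$, the first MINRES iterate satisfies

$$s^1=-\tau_kg_k,\qquad\tau_k=\frac{\chi_k}{\chi_k^2+\beta_k^2}\le\frac{\chi_k}{\beta_0^2},\qquad\|r^1\|^2=\frac{\beta_k^2}{\chi_k^2+\beta_k^2}\|g_k\|^2.$$

Using $g_k^TA_kg_k=\tau_k\|A_kg_k\|^2$, we also have

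$$(r^1)^TA_kr^1=-\tau_k\|A_kg_k\|^2+\tau_k^2g_k^TA_k^3g_k\le-\tau_k\|A_kg_k\|^2\bigl(1-(L+1)\tau_k\bigr).$$

Choose $\bar\chi>0$ so small that $\chi_k\le\bar\chi$ implies

$$\|r^1\|>\bar\omega\|g_k\|,\qquad(L+1)\tau_k<1,\qquad L\tau_k\le\delta,\qquad\tfrac13L^2\tau_k^2\le1-\eta_2.$$

For such $\chi_k$, the handler is called at $j=1$ and returns $s^1$. No reset occurs, because $\tau_k\le1/\chi_k$.

Since $\tau_kc(x_k)\le1$, the predicted decrease is at least $\frac12\tau_k\|g_k\|^2$. It differs from the actual decrease by at most $\frac16L\tau_k^3\|g_k\|^3$. Hence $\rho_k\ge1-\frac13L^2\tau_k^2\ge\eta_2$. The mean value theorem, (6) and $\tau_k\beta_k^2\le\chi_k$ now give

$$x_{k+1}=x_k-\tau_kg_k,\qquad c(x_{k+1})\ge c(x_k)-\mu\chi_k. \tag{7}$$

*Step 3: the model curvature stays positive.* Set

$$a_k=c(x_k)+\sigma_{\min},\qquad e_k=\sigma_k-\sigma_{\min},\qquad M=\frac{\mu}{1-\mu-\gamma_3},$$

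so that $\chi_k=a_k+e_k$. Either update gives $0\le e_{k+1}\le\gamma_3e_k$ after a very successful iteration. Suppose that Step 2 applies and that

$$a_k>0,\qquad a_k\ge Me_k. \tag{8}$$

Then (7) yields $a_{k+1}\ge(1-\mu-\mu/M)a_k=\gamma_3a_k$. Thus (8) holds at $k+1$.

*Step 4: the iterates follow the arc.* Choose $T'<T$ such that $c(z(t))\le-\epsilon_0/2$ on $[T',T]$. Choose $0<\bar E\le\min(1,\delta)$ with

$$L\bar E\le\min\bigl(\bar\chi,\ \epsilon_0/2,\ \beta_0^2(T-T')\bigr),$$

and set $\Lambda=L+L^3/\beta_0^2$. Let $\mathcal X$ be an open ball whose closure lies in $\{c>0\}$ and within $\frac12e^{-\Lambda T}\bar E$ of $z(0)$. Let

$$\bar\sigma=\min\bigl(\tfrac12e^{-\Lambda T}\bar E,\ \inf\nolimits_{\mathcal X}c/M\bigr).$$

Define $t_k=\sum_{i<k}\tau_i$ and $E_k=\|x_k-z(t_k)\|+\sigma_0$. We prove by induction that (8) holds and that

$$\sigma_k\le\sigma_0,\qquad t_k\le T,\qquad E_k\le e^{\Lambda t_k}E_0.$$

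The case $k=0$ follows from the choice of $\mathcal X$ and $\bar\sigma$, which also gives $E_0\le e^{-\Lambda T}\bar E$.

If the claim holds at $k$, then $E_k\le\bar E$ and

$$0<\chi_k\le c(z(t_k))+LE_k\le LE_k.$$

Hence Steps 2 and 3 apply. The same inequalities force $t_k<T'$ and $\tau_k\le LE_k/\beta_0^2\le T-T'$, so that $t_{k+1}\le T$. Finally, $\|\ddot z\|\le L^2$, and comparing (7) with the Taylor expansion of $z$ gives

$$E_{k+1}\le(1+L\tau_k)E_k+\tfrac12L^2\tau_k^2\le(1+\Lambda\tau_k)E_k.$$

This completes the induction.

It follows that $\sum_k\|x_{k+1}-x_k\|\le LT$. The iterates therefore converge to a point within $\delta$ of the arc, where $g\ne0$. ∎

The restriction on $\sigma_0$ is relative to the scale of $f$. MINRES iterates, Cauchy steps and ratios do not change when $f$, $\sigma_k$ and $\sigma_{\min}$ are multiplied by the same constant, and both updates respect this scaling. Hence the theorem holds for $Kf$, with the same $\mathcal X$, whenever $\sigma_0\le K\bar\sigma$.

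The default initialization of [13] satisfies $\sigma_0\le\max(\sigma_{\min},\sqrt2(1+1/\|g_0\|))$. It is therefore covered for all large $K$.

### 4.2 Objectives That Have a Barrier Arc

By (3), a point at which

$$\psi=0\qquad\text{and}\qquad0<\nabla\psi^Tg<(1-\gamma_3)\|Hg\|^2 \tag{9}$$

lies on arbitrarily short barrier arcs.

**Proposition 4.3.** *If $\gamma_3\le0.8$, then Rosenbrock's function $f(u,y)=100(y-u^2)^2+(1-u)^2$ satisfies (9) at a point where its Hessian is nonsingular.*

*Proof.* Let $v=(-2u,1)$, $e=(1,0)$ and $\xi=2+u/8$. On the parabola $y=u^2+17/3200$,

$$g=(-\xi,\tfrac{17}{16}),\qquad H=200\,vv^T-\tfrac18ee^T,\qquad D^3f[g,g,g]=-1200\,(v^Tg)\,\xi^2,$$

and $\det H=-25$. Thus $\psi=200(v^Tg)^2-\xi^2/8$ vanishes when $v^Tg=\xi/40$. This equation is

$$80u^2+1279u+324=0,$$

which has a root in $(-0.26,-0.25)$. At that root,

$$\|Hg\|^2=\xi^2\bigl((\tfrac18-10u)^2+25\bigr),\qquad D^3f[g,g,g]=-30\xi^3.$$

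We have $31.8<(\frac18-10u)^2+25<32.5$ and $59<30\xi<59.1$. By (3), $0.1<\nabla\psi^Tg/\|Hg\|^2<0.2$. ∎

The point is approximately $(-0.2575,\,0.0716)$. It lies in the curved valley, and $\|g\|\approx2.24$ there.

Ill conditioning is not required. For the double well $\frac14(u^2-1)^2+\frac12y^2$, the point $(1/\sqrt5,\,4\sqrt2/25)$ has $H=\operatorname{diag}(-\frac25,1)$, $\psi=0$ and $\nabla\psi^Tg=\frac27\|Hg\|^2$. The double well belongs to a large family, for which any $\gamma_3\in(0,1)$ is allowed.

**Theorem 4.4.** *Let $W\in C^3(\mathbb R^m)$ be bounded below, and suppose that $\psi_W:=\nabla W^T\nabla^2W\nabla W$ is negative at some point. Then $f(u,y)=W(u)+\frac12\lambda y^2$ has a barrier arc for every $\lambda>0$.*

The sign condition holds for every nonconvex $W$ of one variable. It also holds if $W$ has a strict saddle point, that is, a stationary point $\bar u$ at which the Hessian has an eigenvalue $\lambda_-<0$. Indeed, for a corresponding unit eigenvector $v$, we have $\psi_W(\bar u+tv)=\lambda_-^3t^2+o(t^2)$.

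*Proof.* Let $u(t)$ be the maximal trajectory of $W$ with $\psi_W(u(0))<0$. Define

$$V(t)=\|\nabla W(u(t))\|^2,\qquad F(t)=-e^{2\lambda t}\psi_W(u(t))=\tfrac12e^{2\lambda t}V'(t).$$

Then $F\in C^1$ and $F(0)>0$.

For $t\ge0$, we have $\int_0^t\|\dot u\|^2=\int_0^tV\le W(u(0))-\inf W$. Hence $u$ exists for all $t\ge0$, and $V$ cannot increase forever. So $F(b)\le0$ for some $b>0$.

Suppose that $F(t)\ge F(0)$ at all negative times in the domain of $u$. Then $V'\ge2F(0)$ at those times. Thus $\|\dot u\|^2\le V(0)$ there, so $u$ exists for all $t\le0$, and $V(t)\to-\infty$ as $t\to-\infty$. This is impossible. Hence $F(a)<F(0)$ for some $a<0$.

It follows that $F^*=\max_{[a,b]}F$ is positive and is attained only at interior points, where $F'=0$. For $\max(0,F(a))<\ell<F^*$, consider the trajectory of $f$

$$z(t)=\bigl(u(t),\ (\ell/\lambda^3)^{1/2}e^{-\lambda t}\bigr).$$

Along it, $\psi=\psi_W+\lambda^3y^2=e^{-2\lambda t}(\ell-F(t))$. This is positive at $t=a$ and negative at any maximizer $t^*$ of $F$ on $[a,b]$. At its zeros,

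$$\nabla\psi^Tg=e^{-2\lambda t}F'(t),\qquad\|Hg\|^2\ge\lambda^4y^2=\lambda\ell e^{-2\lambda t}>0.$$

As $\ell\uparrow F^*$, the solutions of $F(t)=\ell$ in $[a,b]$ approach the set of maximizers, so $F'$ tends to zero uniformly on them. Thus (4) holds for $\ell$ close to $F^*$, and $z$ restricted to $[a,t^*]$ is a barrier arc. ∎

Separability can be replaced by a topological condition. The second nondegeneracy assumption below excludes the solutions of $n+1$ equations in $n$ unknowns.

**Theorem 4.5.** *Let $f\in C^3$ have compact level sets and a nonsingular Hessian at every stationary point. Assume that no nonstationary point satisfies both $Hg=0$ and $D^3f[g,g,g]=0$. Suppose that the closure of a connected component $\mathcal P$ of $\{\psi>0\}$ contains a local minimizer $x^\star$ and another stationary point. Then $f$ has a barrier arc.*

*Proof.* Stationary points are isolated, and every trajectory converges to one. Call a trajectory *monotone* if $\psi\ge0$ along it for $t\ge0$. By (3), this means that $\|g\|$ does not increase.

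Each stationary point $\bar x$ has an open neighborhood $\mathcal V(\bar x)$ such that every monotone trajectory meeting it converges to $\bar x$. To see this, take a closed ball about $\bar x$ containing no other stationary point. Let $\mathcal V(\bar x)$ consist of its points where $\|g\|$ is less than the minimum of $\|g\|$ on the bounding sphere. A monotone trajectory that meets this set cannot leave the ball afterwards.

Let $\mathcal U$ be an open ball about $x^\star$ on whose closure $H\succ0$. Trajectories that start in $\mathcal U$ stay there, are monotone, and converge to $x^\star$.

Let $\mathcal G$ be the set of points of $\mathcal P$ whose trajectory is monotone and converges to $x^\star$. It has three properties.

- It is nonempty, since it contains $\mathcal P\cap\mathcal U$.
- It differs from $\mathcal P$, since it misses $\mathcal P\cap\mathcal V(\bar x)$ for the other stationary point $\bar x$.
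- It is closed in $\mathcal P$. A limit of monotone trajectories is monotone. If the limit converged to some $\bar x\ne x^\star$, the approximating trajectories would meet $\mathcal V(\bar x)$ and converge to $\bar x$.

Since $\mathcal P$ is connected, $\mathcal G$ is not open. So there are $x\in\mathcal G$ and $x_i\in\mathcal P\setminus\mathcal G$ with $x_i\to x$. Denote their trajectories by $z$ and $z_i$, and choose $T>0$ with $z(T)\in\mathcal U$. For large $i$, we have $z_i(T)\in\mathcal U$. Because $x_i\notin\mathcal G$, it follows that $\psi(z_i(T_i))<0$ for some $T_i<T$.

Every zero of $\psi\circ z$ on $[0,T]$ is an interior minimizer. At such a zero, (3) gives $0=\nabla\psi^Tg=2\|Hg\|^2+D^3f[g,g,g]$. By assumption $Hg\neq0$, so (4) holds there. By compactness, (4) holds at all zeros of $\psi\circ z_i$ on $[0,T]$ for large $i$. Thus $z_i$ restricted to $[0,T_i]$ is a barrier arc. ∎

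The set $\mathcal X$ of Theorem 4.2 may be small. However, a single step can send a large region into it.

**Corollary 4.6.** *There exist $R_0>0$ and $f\in C^\infty(\mathbb R^2)$, equal to $\frac12\|x\|^2$ for $\|x\|\ge R_0$, with the following property. Given $R>R_0$ and $\hat\sigma>0$, for all large $K$, Algorithm 1 with Prev and exact Hessians, applied to $Kf$, converges to a nonstationary point whenever $R_0<\|x_0\|\le R$ and $\sigma_0\le\hat\sigma$.*

*Proof.* Apply Theorems 4.4 and 4.2 to the double well, with $\mathcal N$ bounded. Translate it and add a constant so that $0\in\mathcal X$ and its value at $0$ is zero. Modify it smoothly outside a large ball containing $\mathcal N$ to obtain $f$.

At $x_0$, we have $A_0=(K+\sigma_0)I$. MINRES returns the Cauchy step, and the trial point is $x_1=\sigma_0x_0/(K+\sigma_0)$. As $K\to\infty$, uniformly in $x_0$ and $\sigma_0$,

$$x_1\to0,\qquad\rho_0=\frac{\|x_0\|^2-2f(x_1)}{\|x_0\|^2-\|x_1\|^2}\to1.$$

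For large $K$, the iteration is very successful, $x_1\in\mathcal X$, and $\sigma_1\le K\bar\sigma$. The scaled form of Theorem 4.2 applies from $x_1$. ∎

## 5 Convergence and Complexity with the Armijo-Goldstein Line Search

We use two assumptions. The second combines the two accuracy assumptions of [13, §7].

**Problem Assumption.** The function $f\in C^2$ is bounded below by $f_{\mathrm{low}}$, and $\|H(x)\|\le L$ for all $x$, where $L>0$.

**Model Assumption.** We have $\|B_k\|\le L$ for all $k$. There are $L_H,C_H>0$ and $0<\zeta\le1$ such that every accepted line search step satisfies

$$\bigl|f(x_k+s_k)-f(x_k)-g_k^Ts_k-\tfrac12s_k^TH(x_k)s_k\bigr|\le\tfrac16L_H\|s_k\|^3,\qquad\|(H(x_k)-B_k)s_k\|\le C_H\|s_k\|^{1+\zeta}.$$

Here a *line search step* is one that comes from (1) and is not reset. Exact Lipschitz Hessians satisfy both inequalities with $\zeta=1$. Set $p=(2+\zeta)/(1+\zeta)\in[\frac32,2)$.

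**Lemma 5.1.** *Under these assumptions, $\sigma_k\le\sigma_{\max}:=\max(\sigma_0,2\gamma_2L/(1-\eta_2))$, and a run that does not terminate accepts infinitely many steps. Moreover, there are $\kappa_a,\kappa_b>0$, depending only on the constants, such that an accepted step decreases $f$ by at least*

1. *$\kappa_a\|g_k\|^2$, if it is the Cauchy step or an iterate $s^j$ with $\|r^j\|\le\bar\omega\|g_k\|$;*
2. *$\kappa_b\min(\|r^j\|^{3/2},\|r^j\|^p)$, if it is a line search step along $r^j$.*

*Proof.* If $\sigma_k\ge2L/(1-\eta_2)$, then $A_k\succ0$ and the handler is not called. Thus $m_k(s_k)\le0$, and the predicted decrease is at least $\frac12\sigma_k\|s_k\|^2$. The prediction error is at most $L\|s_k\|^2$, so $\rho_k\ge\eta_2$. This bounds $\sigma_k$ and excludes an infinite string of rejections.

The predicted decrease always exceeds $-m_k(s_k)$, and $\chi_k\le L+\sigma_{\max}$. The definition of the Cauchy step and (2) therefore give part 1, with

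$$\kappa_a=\eta_1\min\bigl(\theta_1,\tfrac12(1-\bar\omega^4)\bigr)/(L+\sigma_{\max}).$$

For part 2, we have $g_k^Ts_k=-\|r^j\|\|s_k\|$ and $s_k^TB_ks_k\le0$. The left inequality in (1) and the Model Assumption imply

$$(1-\rho_U)\|r^j\|\le\tfrac12C_H\|s_k\|^{1+\zeta}+\tfrac16L_H\|s_k\|^2.$$

Hence $\|s_k\|$ is at least a constant times $\min(\|r^j\|^{1/(1+\zeta)},\|r^j\|^{1/2})$. By the right inequality in (1), $f$ decreases by at least $\rho_L\|r^j\|\|s_k\|$. ∎

Both examples below assume $\eta_2<\rho_U$ and share two ingredients. The first is a constant $\bar\rho$ with

$$\max(\rho_L,\eta_2)<\bar\rho<\rho_U<1-(1-\bar\rho)/\theta_3. \tag{10}$$

Any $\bar\rho$ slightly below $\rho_U$ will do. The second is a nondecreasing $C^\infty$ function $\phi$ that equals $0$ on $(-\infty,1/\theta_3]$ and $1$ on $[1,\infty)$.

### 5.1 A Sharp Condition on the Forcing Terms

Let $i(k)$ be the number of steps accepted before iteration $k$.

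**Theorem 5.2.** *Let $\{\hat\omega_i\}\subset[0,\bar\omega]$, and consider Algorithm 1 with AG.*

1. *Suppose that $\sum\hat\omega_i^{\,p}=\infty$, that $\omega_k\ge\hat\omega_{i(k)}$, and that both assumptions hold. Then the algorithm terminates or $\liminf\|g_k\|=0$.*
2. *Suppose that $\sum\hat\omega_i^{\,p}<\infty$, $\sigma_{\min}=0$ and $\eta_2<\rho_U$, and that $\sigma_0$ is small enough. Then there are $f:\mathbb R^2\to\mathbb R$, $x_0$ and $\{B_k\}$, satisfying both assumptions, such that $\inf_k\|g_k\|>0$ with the expanding search and any $\omega_k\le\hat\omega_{i(k)}$. If $\zeta=1$, then $B_k=H(x_k)$ and $H$ is globally Lipschitz. If $\hat\omega_i$ decays geometrically, then $x_k$ converges to a nonstationary point.*

*Proof.* For part 1, suppose that $\|g_k\|\ge\epsilon$ for all $k$, where $0<\epsilon\le1$. The handler is called only when $\|r^j\|>\epsilon\hat\omega_{i(k)}$. By Lemma 5.1, accepted step number $i$ decreases $f$ by at least $\min(\kappa_a\epsilon^2,\kappa_b\epsilon^p\hat\omega_i^{\,p})$. These amounts have infinite sum, which is a contradiction.

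For part 2, we build a run that never changes its first variable. Set

$$\kappa_g=\tfrac12\sqrt{1-\bar\omega^2},\qquad\lambda=\frac{\kappa_g}{2\theta_3},$$

and assume that $\sigma_0\le\min\bigl(\gamma_3,\ \lambda,\ 2(\bar\rho/\eta_2-1)/\theta_3\bigr)$.

*The sequences.* Let $\sigma_k=\gamma_3^k\sigma_0$ and

$$\delta_k=\max\Bigl(\gamma_3^k,\ \sup_i\hat\omega_i\gamma_3^{|k-i|}\Bigr).$$

Then $\hat\omega_k\le\delta_k\le1$ and $\gamma_3\le\delta_{k+1}/\delta_k\le1/\gamma_3$. Bounding the supremum of the $p$-th powers by their sum shows that $\sum\delta_k^p<\infty$.

Let $\alpha_k$ be the first of $1,\theta_3,\theta_3^2,\dots$ that is at least $\delta_k^{-\zeta/(1+\zeta)}$, and put $\ell_k=\alpha_k\delta_k$. Since $\alpha_k\le\theta_3/\delta_k\le\theta_3\gamma_3^{-k}$, we have

$$\delta_k^{1/(1+\zeta)}\le\ell_k\le\theta_3\delta_k^{1/(1+\zeta)},\qquad\sigma_k\alpha_k\le\theta_3\sigma_0. \tag{11}$$

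Define

$$y_k=\sum_{i<k}\ell_i,\qquad h_k=\bar\rho\sum_{i\ge k}\delta_i\ell_i<\infty,\qquad b_k=\begin{cases}-\sigma_k&\text{if }\zeta=1,\\2(1-\bar\rho)/\alpha_k&\text{if }\zeta<1.\end{cases}$$

*The function.* Let $Q_k(y)=h_k-\delta_k(y-y_k)+\frac12b_k(y-y_k)^2$. On $[y_k,y_{k+1}]$, set

$$h(y)=Q_k(y)+\phi\bigl((y-y_k)/\ell_k\bigr)\bigl(Q_{k+1}(y)-Q_k(y)\bigr).$$

For $y\le0$, set $h(y)=(1-\phi(-y))Q_0(y)$. If $y_\infty=\lim y_k$ is finite, set $h=0$ on $[y_\infty,\infty)$. The pieces join smoothly at each $y_k$.

We have $h_k-h_{k+1}=\bar\rho\delta_k\ell_k$ and, by (11), $|b_k|=O(\delta_k/\ell_k)$. The ratios of consecutive $\delta_k$, and of consecutive $\ell_k$, are bounded above and away from zero. Therefore $(Q_{k+1}-Q_k)^{(q)}=O(\delta_k\ell_k^{1-q})$ on $[y_k,y_{k+1}]$. Leibniz's rule gives, on the same interval and with $C$ independent of $k$,

$$|(h-h_k)^{(q)}|\le C\delta_k\ell_k^{1-q}\le C\ell_k^{2+\zeta-q},\qquad q=0,1,2,3.$$

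Hence $h$, $h'$ and $h''$ are bounded and tend to zero as $y\uparrow y_\infty$. So $h\in C^2(\mathbb R)$, and $h''$ is Lipschitz if $\zeta=1$. Take

$$f(u,y)=\tfrac12\lambda u^2+h(y),\qquad x_k=(\kappa_g/\lambda,\ y_k),\qquad B_k=\operatorname{diag}(\lambda,-\sigma_k).$$

*The run.* At $x_k$, we have $g_k=(\kappa_g,-\delta_k)$ and $A_k=\operatorname{diag}(\lambda+\sigma_k,0)$. Thus $\chi_k>0$, $r^1=(0,\delta_k)$ and $(r^1)^TA_kr^1=0$. The residual test fails at $j=1$, because

$$\omega_k^2\|g_k\|^2\le\delta_k^2(\kappa_g^2+\bar\omega^2)<\delta_k^2.$$

So AG searches along $r^1$.

At a trial value $\alpha\le\alpha_k/\theta_3$, we have $h=Q_k$. The decrease in $f$ divided by $\alpha\delta_k^2$ is then $1-\frac12b_k\alpha$, which exceeds $\rho_U$ by (10). At $\alpha=\alpha_k$, this quotient is $\bar\rho$. Hence the search returns $s_k=(0,\ell_k)$.

No reset occurs, because $\|s_{k,\mathrm{cp}}\|\ge\kappa_g/(\lambda+\sigma_0)\ge\theta_3\ge\ell_k$. By (11),

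$$\rho_k=\bar\rho/(1+\tfrac12\sigma_k\alpha_k)\ge\eta_2.$$

Since $\sigma_k\le\gamma_3^{k+1}\le\|g_{k+1}\|$, both updates give $\sigma_{k+1}=\gamma_3\sigma_k$. By induction, the algorithm generates the points $x_k$, and $\|g_k\|\ge\kappa_g$.

*The remaining claims.* If $\zeta=1$, then $B_k=H(x_k)$. If $\zeta<1$, then $Q_k(y_{k+1})=h_{k+1}$, so the Taylor remainder vanishes, and $|b_k+\sigma_k|=O(\delta_k/\ell_k)=O(\ell_k^\zeta)$. The Model Assumption holds in both cases. If $\hat\omega_i$ decays geometrically, so do $\delta_k$ and $\ell_k$, and $y_\infty$ is finite. ∎

The forcing rule of [13, §12.2] multiplies the forcing term by at most $0.9$ after each accepted step, down to a floor set by the stopping tolerances. With those tolerances set to zero, it falls under part 2.

### 5.2 Slow Convergence with Inexact Curvature

For gradient-related directions, [13, §7] bounds the number of accepted nonpositive-curvature steps by $O(\epsilon^{-p})$. The exponent cannot be lowered for any $\zeta$.

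**Proposition 5.3.** *Let $0<\zeta\le1$, $\sigma_{\min}=0$, $\eta_2<\rho_U$ and $\sigma_0>0$. For each $0<\epsilon\le1$, there are $f:\mathbb R^2\to\mathbb R$, $x_0$ and $\{B_k\}$ such that Algorithm 1, with AG and the expanding search, accepts at least $\epsilon^{-p}$ line search steps along $-g_k$ before $\|g_k\|\le\epsilon$. Both assumptions hold, and $H$ is globally Lipschitz. All the constants involved, and $f(x_0)-f_{\mathrm{low}}$, are bounded independently of $\epsilon$.*

*Proof.* Let $\alpha$ be the first of $1,\theta_3,\theta_3^2,\dots$ that is at least $\epsilon^{-\zeta/(1+\zeta)}$. Set

$$\lambda=2/\alpha,\qquad\xi=\epsilon\sqrt{1/\bar\rho-1},\qquad L_0=\sigma_0+4,\qquad N=\lceil\epsilon^{-p}\rceil.$$

Let $J\ge0$ be the least integer such that

$$\gamma_3^J\sigma_0\alpha\le\min\bigl(\tfrac12\theta_1,\ 2(\bar\rho/\eta_2-1)\bigr). \tag{12}$$

With $Y=\epsilon(J/L_0+N\alpha)$, define

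$$f(u,y)=\tfrac12\lambda u^2+\epsilon\int_y^\infty\bigl(1-\phi(t-Y)\bigr)\,dt\ \ge0.$$

Its second and third derivatives are bounded independently of $\epsilon$. For $y\le Y$, it is quadratic with gradient $(\lambda u,-\epsilon)$. Start from $y_0=0$ and $\lambda u_0=\xi(1-\lambda/L_0)^{-J}$.

For $k<J$, take $B_k=(L_0-\sigma_k)I\succeq H(x_k)$. The step is $-g_k/L_0$, and $\rho_k\ge1$. Hence $g_J=(\xi,-\epsilon)$ and $\sigma_J\le\gamma_3^J\sigma_0$.

For $J\le k<J+N$, take $B_k=-\sigma_kI$. Then $A_k=0$, and AG searches along $-g_k$. Suppose that $g_k=(\pm\xi,-\epsilon)$. For a trial value $\alpha'\le\alpha$, the decrease in $f$ divided by $\alpha'\|g_k\|^2$ is $1-(1-\bar\rho)\alpha'/\alpha$. By (10), the search returns $\alpha$.

By (12), $\alpha\le\theta_1/(2\sigma_k)$, so there is no reset, and $\rho_k=\bar\rho/(1+\frac12\sigma_k\alpha)\ge\eta_2$. Since $\alpha\lambda=2$, we obtain $g_{k+1}=(\mp\xi,-\epsilon)$. All these points satisfy $y\le Y$ and $\|g\|>\epsilon$.

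On these $N$ steps, the Taylor remainder vanishes, and

$$\|H(x_k)-B_k\|=\lambda+\sigma_k\le3/\alpha\le3(\alpha\epsilon)^\zeta\le3\|s_k\|^\zeta.$$

For $k\ge J+N$, take $B_k=0$, so that no further line search occurs.

Finally,

$$f(x_0)\le\tfrac14\alpha\xi^2(1-\lambda/L_0)^{-2J}+\epsilon(Y+1).$$

This is bounded, because $\lambda/L_0\le\frac12$, $J=O(1+\log\alpha)$, $\lambda J=O(1)$ and $N\alpha\epsilon^2\le2\theta_3$. ∎

## 6 A Variant with Guaranteed Convergence

The two failures occur at opposite extremes of $\|r^j\|/\|g_k\|$, a quantity that MINRES already computes. This suggests the following handler.

**Handler Switch.** If $\|r^j\|>\bar\omega\|g_k\|$, use AG. Otherwise, return $s^j$.

**Theorem 6.1.** *Let both assumptions of §5 hold, let the forcing terms be arbitrary in $[0,\bar\omega]$, and let $0<\epsilon\le1$. Then Algorithm 1 with Switch reaches $\|g_k\|\le\epsilon$. Before doing so, it accepts at most*

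$$\frac{f(x_0)-f_{\mathrm{low}}}{\kappa_b\,\bar\omega^{\,p}}\,\epsilon^{-p}\quad\text{line search steps and}\quad\frac{f(x_0)-f_{\mathrm{low}}}{\kappa_a}\,\epsilon^{-2}\quad\text{other steps.}$$

*Proof.* Let $\|g_k\|>\epsilon$. A line search step has $\|r^j\|>\bar\omega\epsilon$, so part 2 of Lemma 5.1 gives a decrease of at least $\kappa_b(\bar\omega\epsilon)^p$ when it is accepted. Every other step, including a reset, falls under part 1. Summing the decreases gives both bounds. Since a run that does not terminate accepts infinitely many steps, the tolerance is reached. ∎

The handler is never called when $A_k\succ0$. With exact Hessians, Switch therefore leaves the iteration unchanged near a minimizer with positive-definite Hessian.

## 7 Discussion

Our examples leave the convergence theorem of [13] intact, because they violate its Cauchy decrease hypothesis. They show that smoothness, exact derivatives and the ratio test do not supply that hypothesis when the solver is MINRES. In particular, the description of Prev in [13, §12.4.1] as providing sufficient decrease needs the curvature assumption of [13, §5.3]. That assumption fails on open sets of runs for functions as simple as Rosenbrock's.

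We have run no numerical experiments. The implementation described in [13] rejects a step whose predicted decrease is at the level of machine precision. In the runs of §4, this would eventually increase $\sigma_k$, so we would expect a stall that need not be permanent. The implementation also bounds the forcing terms and $\sigma_k$ from below, and limits the number of line search expansions. Each of these excludes the infinite run constructed in Theorem 5.2. The guarantee of Theorem 6.1 relies on none of these safeguards.

Two questions remain open. For a given objective, such as Rosenbrock's, we do not know whether failure occurs with the default $\sigma_0$ and no rescaling. We also do not know how likely a random starting point is to be captured by a barrier arc on structured problems in high dimension.
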